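# Error Propagation in Safe Screening with Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Sasvi screens Lasso features along a grid of regularization parameters, and its safety proof assumes that the previous problem was solved exactly. In practice the rule is fed its own inexact output, which can make it discard an active feature. We ask what becomes of such an error over the rest of the grid, and we determine the worst case.

If features with nonzero coefficients are retained, errors grow at most exponentially, with a base independent of the data. On a grid of $K$ steps over a fixed range, the propagated error in the fitted values levels off at $O(K^{-1/3})$. One family of data sets exhibits both behaviors. A single error of size $2^{-cK}$, followed only by exact solves, makes Sasvi wrong at every interior grid point, with average error of order $K^{-1/3}$. Thus $\Theta(K)$ bits of solver accuracy are necessary and sufficient to improve on this rate. By contrast, the relaxation DPP is safe with $O(\log K)$ bits.

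## 1 Introduction

The Lasso

$$\min_\beta\ \tfrac12\|X\beta-y\|^2+\lambda\|\beta\|_1$$

is usually solved on a grid $\lambda_0>\dots>\lambda_K$. Sequential screening rules [1–4] use the solution at one grid point to remove features from the next problem. Liu, Zhao, Wang and Ye [1] derived the Sasvi rule from two variational inequalities, and showed that SAFE [2] and DPP [3] are relaxations of it. Their experiments combine Sasvi with an iterative solver and omit the KKT check on discarded features.

Fercoq, Gramfort and Salmon [5] observed that such rules lose their guarantee when the previous solution is approximate; see also [6, Remark 10]. Later work changed the rules so that safety is restored [5–8]. Wang, Chen and Ramadge [9] bound the number of steps of an adaptive grid under the assumption that the dual errors stay bounded. To our knowledge, the evolution of these errors has not been studied.

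Two effects compete. A wrongly discarded feature violates its dual constraint, so it returns at the next step. However, that step is screened from a wrong point, so other features may be lost. In this paper we ask whether Sasvi corrects itself, and how far it can drift if it does not. Theorems 1 and 2 bound the speed and the extent of the drift, and Theorem 3 shows that both bounds have the right order.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $x_j$ for the $j$-th column of $X$, and $z_+=\max(z,0)$. The data are scaled so that $\|y\|\le1$ and $\|x_j\|\le1$, and we take $\lambda_0\le1$. Put

$$t_k=1/\lambda_k,\qquad h_k=t_{k+1}-t_k,\qquad h=\max_k h_k,\qquad T=t_K .$$

A vector $\theta$ is *dual feasible* if $\|X^T\theta\|_\infty\le1$. A star marks exact solutions of the full problem. Constants in $O(\cdot)$ are absolute, and those in $O_T(\cdot)$ depend only on $T$.

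## 2 Sasvi with an Inexact Solver

### 2.1 The Computed Sequence

Let $\beta_k$ be the vector computed at $\lambda_k$. Following [1], set

$$\theta_k=t_k(y-X\beta_k),\qquad a_k=t_ky-\theta_k=t_kX\beta_k,\qquad b_k=a_k+h_ky .$$

The Sasvi feasible set is

$$\Omega_k=\{\theta_k+d:\ \langle a_k,d\rangle\le0,\ \ \|d\|^2\le\langle b_k,d\rangle\}. \tag{1}$$

The next problem is restricted to the features in

$$S_{k+1}=\Big\{j:\max_{\theta\in\Omega_k}|\langle x_j,\theta\rangle|\ge1\Big\}\cup\operatorname{supp}\beta_k , \tag{2}$$

and $S_0$ contains all features.

The second set in (2) is redundant after an exact solve, but is needed otherwise. Indeed, suppose that only $\beta_{k,j}$ is nonzero, and that it slightly exceeds its positive optimal value. Then $a_k$ is parallel to $x_j$, so the maximum of $\langle x_j,\cdot\rangle$ over $\Omega_k$ is $\langle x_j,\theta_k\rangle<1$. On a fine grid, the only active feature would be discarded.

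A solve has *tolerance* $\omega\in(0,1/10]$ if $\operatorname{supp}\beta_k\subseteq S_k$ and

$$|\langle x_j,\theta_k\rangle|\le1+\omega\quad(j\in S_k),\qquad \operatorname{sign}(\beta_{k,j})\langle x_j,\theta_k\rangle\ge1-\omega\quad(\beta_{k,j}\ne0). \tag{3}$$

These are the KKT conditions of the reduced problem, relaxed by $\omega$.

We measure errors against the full problem. Let

$$P_k(\alpha)=\tfrac12\|t_ky-X\alpha\|^2+\|\alpha\|_1,\qquad e_k=P_k(t_k\beta_k)-\min P_k .$$

Strong convexity of the loss in the fitted values gives

$$t_k\|X\beta_k-X\beta_k^*\|=\|\theta_k-\theta_k^*\|\le\sqrt{2e_k}. \tag{4}$$

### 2.2 Upper-bound Estimation

The first theorem limits how fast errors grow. It involves no condition number and no dimension.

**Theorem 1.** *Let $h_k\le t_k$ and $\frac12\le h_{k+1}/h_k\le2$ along the grid, and let every solve have tolerance $\omega$. There is an absolute constant $C$ such that $e_k=O_T(C^k\sqrt\omega)$ for all $k$.*

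The proof is in Supplement A. It maintains a feasible point on a chord toward the current iterate, a device taken from the Blitz algorithm [10]. Its main step shows that, within a run of mistakes, a move cannot be much longer than the preceding one, up to the current error.

The second theorem limits how large errors become.

**Theorem 2.** *If every solve has tolerance $\omega$, then for all $k$,*

$$e_k\le 11\,T^{8/3}h^{2/3}+9\,T^3\sqrt\omega .$$

*The same holds for every rule whose set $S_{k+1}$ contains $\operatorname{supp}\beta_k$ and all $j$ with $|\langle x_j,\theta_k\rangle|>1$.*

The proof, in Supplement B, balances the standard Frank–Wolfe descent estimate [11] against the change of $\lambda$.

### 2.3 Worst-case Construction

Consider the equally spaced grid

$$\lambda_k=0.2-0.1\,k/K,\qquad 0\le k\le K. \tag{5}$$

It has $5\le t_k\le10$ and $1/K\le h_k\le10/K$, and it satisfies the assumptions of Theorem 1.

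**Theorem 3.** *There is $c>0$ with the following property. For all large $K$, there are $X\in\mathbb R^{(K+6)\times(3K+3)}$, $y$, and a vector $\beta_0$ of tolerance $2^{-cK}$ such that, if all later reduced problems on the grid (5) are solved exactly, then:*

1. *none of $\beta_1,\dots,\beta_{K-1}$ solves the full Lasso problem;*
2. *$\frac1K\sum_{k<K}\|X\beta_k-X\beta_k^*\|\ge cK^{-1/3}$.*

*This holds with or without the second set in (2).*

Supplement C gives the proof. As in the interpolation approach to worst-case analysis [12], we prescribe the iterates first and then find data that produce them.

The iterates oscillate with slowly growing amplitude, and each grid point receives three features. Before its turn, two of the three are violated alternately, and each is discarded just before it is violated. This is possible even at tiny amplitudes, because $\Omega_k$ does not extend beyond $\theta_k$ in the direction $-y$.

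To combine the results, let $\mathcal E(K,\omega)$ be the supremum of $\max_k\|X\beta_k-X\beta_k^*\|$ over all data and all runs of tolerance $\omega$ on the grid (5). Theorems 1–3 and (4) give, for an absolute constant $C'$ and all large $K$,

$$\mathcal E(K,\omega)=\Theta(K^{-1/3})\quad\text{if }\ 2^{-cK}\le\omega\le K^{-4/3},\qquad\quad \mathcal E(K,\omega)\le2^{-K}\quad\text{if }\ \omega\le2^{-C'K}.$$

Over an exponentially wide range of tolerances, a more accurate solver improves the worst case by at most a constant factor.

## 3 Comparison with Existing Approaches

### 3.1 Comparison with Rules Based on a Feasible Point

Gap Safe [5, 6], Dynamic Sasvi [7] and the dome of [8] start from a dual feasible point and are safe at every tolerance. They are motivated in part by the possibility of a wrong discard. Theorem 3 shows how much that precaution prevents: an error in the original rule can persist and grow even if the support is retained and all later solves are exact.

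### 3.2 Comparison with the Strong Rule

The strong rule [4] and the enhanced DPP rule [3] keep every feature with $|\langle x_j,\theta_k\rangle|>1$. If they also retain the support, Theorem 2 bounds their error on every design, without any KKT correction.

### 3.3 Comparison with DPP

DPP discards feature $j$ when $|\langle x_j,\theta_k\rangle|+h_k\|y\|\|x_j\|<1$. With exact input it is weaker than Sasvi, but its slack absorbs solver errors.

**Theorem 4.** *Let $\lambda_0<\|X^Ty\|_\infty$ and $\omega\le\min_kh_k^2/(24T^6)$. A DPP run of tolerance $\omega$ never discards a feature that is nonzero in a solution of the full problem, and $e_k\le3T^2\omega$ for all $k$.*

The proof is in Supplement D. On the grid (5), DPP is therefore safe with $O(\log K)$ bits of accuracy, whereas Sasvi needs $\Theta(K)$ bits to get below the level $K^{-1/3}$.

## 4 Sure Removal with a Safety Factor

The sure removal parameter of [1] suggests a simple remedy: discard a feature only if it is certified for $L$ times the next step. For $L>0$, let $\Omega_k^L$ be the set (1) with $b_k$ replaced by $a_k+Lh_ky$.

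**Theorem 5.** *The sets $\Omega_k^L$ increase with $L$. For every fixed $L\ge1$, Theorem 3 remains true with $\Omega_k^L$ in place of $\Omega_k$, with constants depending on $L$.*

The proof is in Supplement E. Thus no constant safety factor removes the instability.

The nesting also shows that the bounds $u_j^\pm(\lambda_2)$ of [1] are always nonincreasing in $\lambda_2$. The non-monotone behavior allowed by case 3 of [1, Theorem 4] never occurs.

## 5 Conclusion

When Sasvi is fed its own output, an error can grow exponentially until it reaches order $K^{-1/3}$, and it can grow no further. These are worst-case statements. The constant $c$ in our construction is very small, and we make no claim about typical data. We have not determined the best base in Theorem 1, or whether Theorem 2 is sharp for the rules of Section 3.2.

## References

1. J. Liu, Z. Zhao, J. Wang, J. Ye. Safe screening with variational inequalities and its application to Lasso. arXiv:1307.7577.
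2. L. El Ghaoui, V. Viallon, T. Rabbani. Safe feature elimination for the LASSO and sparse supervised learning problems. arXiv:1009.4219.
3. J. Wang, P. Wonka, J. Ye. Lasso screening rules via dual polytope projection. arXiv:1211.3966.
4. R. Tibshirani et al. Strong rules for discarding predictors in lasso-type problems. arXiv:1011.2234.
5. O. Fercoq, A. Gramfort, J. Salmon. Mind the duality gap: safer rules for the Lasso. arXiv:1505.03410.
6. E. Ndiaye, O. Fercoq, A. Gramfort, J. Salmon. Gap Safe screening rules for sparsity enforcing penalties. arXiv:1611.05780.
7. H. Yamada, M. Yamada. Dynamic Sasvi: strong safe screening for norm-regularized least squares. arXiv:2102.04108.
8. T.-L. Tran, C. Elvira, H.-P. Dang, C. Herzet. Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces. arXiv:2203.00987.
9. Y. Wang, X. Chen, P. J. Ramadge. Feedback-controlled sequential Lasso screening. arXiv:1608.06010.
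10. T. B. Johnson, C. Guestrin. Blitz: a principled meta-algorithm for scaling sparse optimization. ICML, 2015.
11. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.
12. A. B. Taylor, J. M. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 2017.

# Supplementary Material

Throughout, $d_k=\theta_{k+1}-\theta_k$.

## A Proof of Theorem 1

Two lemmas are needed.

**Lemma 1.** *Let $\beta_k$ have tolerance $\omega$, and put $N_k=t_k\|\beta_k\|_1$.*

1. *We have $\langle a_k,\theta_k\rangle\ge(1-\omega)N_k$, $\ \|a_k\|\le T$, $\ \|\theta_k\|\le T$ and $N_k\le T^2$.*
2. *If $|\langle x_j,\theta\rangle|\le1+\omega$ on $\operatorname{supp}\beta_k$, then $\langle a_k,\theta-\theta_k\rangle\le2T^2\omega$ and $\langle a_k,(1-2\omega)\theta-\theta_k\rangle\le0$.*
3. *If $\theta_k-\delta$ is dual feasible, then $e_k\le\langle a_k,\delta\rangle+\frac12\|\delta\|^2+T^2\omega$.*
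4. *$P_k(t_k\beta_k)$ is within $3T^2\omega$ of the minimum of $P_k$ over vectors supported on $S_k$.*

**Proof.** The first inequality follows from (3). Expanding $\|a_k+\theta_k\|^2\le T^2$ gives the rest of part 1. Part 2 follows from $\langle a_k,\theta\rangle\le(1+\omega)N_k$.

The dual objective is $t_k\langle y,\theta\rangle-\frac12\|\theta\|^2$, so the duality gap at $\theta_k-\delta$ equals

$$\tfrac12\|\delta\|^2+\langle a_k,\delta\rangle+N_k-\langle a_k,\theta_k\rangle .$$

This proves part 3. Applying it to the reduced problem at $\theta_k/(1+\omega)$ proves part 4. $\square$

**Lemma 2.** *Suppose that $\langle x,\cdot\rangle<1$ on $\Omega_k$ and $\langle x,\theta_k+d\rangle\ge1$. Put $\xi=-\langle a_k,d\rangle$ and $\nu=h_k\langle y,d\rangle$. If $0\le\xi\le4\nu$, then $\nu\le29\|d\|^2$.*

**Proof.** Drop the index $k$, put $\gamma=h_k/t_k\le1$, and suppose that $\nu>29\|d\|^2$. Since $h_ky=\gamma(\theta+a)$,

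$$0<\nu\le\gamma\|\theta\|\|d\|,\qquad \langle b,\theta\rangle=(1+\gamma)\langle a,\theta\rangle+\gamma\|\theta\|^2>0 .$$

Let $\sigma=\xi/\langle b,\theta\rangle$. Then $\sigma\|\theta\|\le4\nu/(\gamma\|\theta\|)\le4\|d\|$. Hence $\sigma\nu\le4\|d\|^2$, and $0\le\sigma<1$. Moreover,

$$\langle a,d+\sigma\theta\rangle\le0,\qquad \langle b,d+\sigma\theta\rangle=\nu,\qquad \|d+\sigma\theta\|^2\le25\|d\|^2\le(1-\sigma)\nu .$$

Therefore $\theta+(d+\sigma\theta)/(1-\sigma)=(\theta+d)/(1-\sigma)$ lies in $\Omega_k$. Its inner product with $x$ is at least $1$, a contradiction. $\square$

We now prove the theorem. Put $\mu=100T^2\omega$ and

$$q_k(\theta)=\langle\theta-\theta_k,\theta-t_{k+1}y\rangle,\qquad \xi_k=-\langle a_k,d_k\rangle,\qquad \nu_k=h_k\langle y,d_k\rangle,$$

$$E_k=q_k(\theta_{k+1})=-\langle a_{k+1},d_k\rangle=\|d_k\|^2+\xi_k-\nu_k .$$

The ball in (1) is $\{q_k\le0\}$. Call step $k$ *bad* if $E_k>\mu$, and *good* otherwise. Lemma 1 gives $\xi_k\ge-\mu$. We will use the identity

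$$q_k((1-\tau)\theta+\tau\theta')=(1-\tau)q_k(\theta)+\tau q_k(\theta')-\tau(1-\tau)\|\theta-\theta'\|^2. \tag{6}$$

Also, if $\|\theta\|\le T$, then multiplying $\theta$ by $1-2\omega$ changes $q_k(\theta)$ by at most $8T^2\omega\le\mu$.

For $k<K$, define $\Phi_k$ as the minimum of

$$\mu+\langle a_k,\delta\rangle_++h_k\langle y,\delta\rangle_++\|\delta\|^2+\|\delta\|\|d_k\|$$

over all $\delta$ for which $\bar\theta=\theta_k-\delta$ is dual feasible and $\|\bar\theta\|\le T$. Take a minimizer and put $g=\theta_{k+1}-\bar\theta=d_k+\delta$. By Lemma 1 and $a_{k+1}=b_k-d_k$,

$$-\mu\le\langle a_{k+1},g\rangle=-E_k+\langle b_k-d_k,\delta\rangle\le-E_k+\Phi_k-\mu. \tag{7}$$

In particular, $E_k\le\Phi_k$.

**Case 1: step $k$ is good.** The point $\theta'=(1-2\omega)\theta_{k+1}$ lies in the half-space in (1), and $q_k(\theta')\le2\mu$. Move it toward $\theta_k$ by the distance $\min(\sqrt{2\mu},\|\theta'-\theta_k\|)$. By (6), the resulting point lies in $\Omega_k$, so it satisfies all discarded constraints. Together with (3), this gives $\|X^T\theta_{k+1}\|_\infty\le1+O_T(\sqrt\omega)$.

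Rescaling $\theta_{k+1}$ to feasibility shows that $e_{k+1}$ and, if $k+1<K$, $\Phi_{k+1}$ are $O_T(\sqrt\omega)$. The same rescaling bounds $e_0$ and $\Phi_0$.

**Case 2: step $k$ is bad.** Both $q_k(\theta_{k+1})$ and $q_k(\bar\theta)=\|\delta\|^2+\langle b_k,\delta\rangle$ are at most $\Phi_k$. Set $\tau=4\Phi_k/\|g\|^2$ if $\|g\|^2\ge8\Phi_k$, and $\tau=1$ otherwise. We claim that

$$\bar\theta'=(1-2\omega)(\theta_{k+1}-\tau g)$$

is dual feasible. This is clear if $\tau=1$. Otherwise (6) gives $q_k(\theta_{k+1}-\tau g)\le-\Phi_k\le-\mu$. With Lemma 1, this puts $\bar\theta'$ in $\Omega_k$, so it satisfies the discarded constraints. It satisfies the retained ones by (3) and convexity. In both cases $\|\bar\theta'\|\le T$.

We have $\tau\|g\|^2\le8\Phi_k$, and hence $\tau\|d_k\|^2\le18\Phi_k$. The vector $\delta'=\theta_{k+1}-\bar\theta'$ is within $2T\omega$ of $\tau g$. Using (7), we obtain

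$$\langle a_{k+1},\delta'\rangle_++\|\delta'\|^2+\|\delta'\|\|d_k\|=O(\Phi_k),\qquad h_k\langle y,\delta'\rangle_+\le\tau|\nu_k|+O(\Phi_k). \tag{8}$$

By Lemma 1, $e_{k+1}=O(\Phi_k)$.

**Case 3: steps $k$ and $k+1$ are both bad.** Here $\langle a_{k+2},\theta_{k+1}-\theta_{k+2}\rangle>100\omega N_{k+2}$. So some signed feature $x$ in the support of $\beta_{k+2}$ satisfies

$$\langle x,\theta_{k+1}\rangle>1+99\omega,\qquad \langle x,\theta_{k+2}\rangle\ge1-\omega .$$

This feature is not in $S_{k+1}$, so $\langle x,\cdot\rangle<1$ on $\Omega_k$. On the other hand, $\langle x,\cdot\rangle\ge1$ at both $(1-2\omega)\theta_{k+1}$ and $\theta_{k+1}+d_{k+1}/100$. We apply Lemma 2 at these two points.

At the first point, $\xi\ge0$ and $\xi-\nu\le2E_k$. If $\xi\le4\nu$, the lemma bounds $\xi$ and $|\nu|$ by $O(\|d\|^2)$. If $\xi>4\nu$, both are $O(E_k)$. The quantities $\xi,\nu,\|d\|^2$ differ from $\xi_k,\nu_k,\|d_k\|^2$ by $O(\mu)$, so

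$$|\xi_k|+|\nu_k|=O(\|d_k\|^2+E_k). \tag{9}$$

At the second point, $d=d_k+d_{k+1}/100$. Put $Z=\|d_{k+1}\|^2+(\xi_{k+1})_+$ and $\rho=h_k/h_{k+1}\in[\frac12,2]$. Suppose that $\|d_k\|^2+E_k+E_{k+1}\le\varepsilon^2Z$ for a small $\varepsilon$. Then $\nu_{k+1}=(1+O(\varepsilon))Z$, and

$$-\langle a_k,d_{k+1}\rangle=\xi_{k+1}+\rho\nu_{k+1}-\langle d_k,d_{k+1}\rangle .$$

With (9), this yields

$$100\nu=(\rho+O(\varepsilon))Z,\qquad 100\xi=(\xi_{k+1})_++(\rho+O(\varepsilon))Z,\qquad 10^4\|d\|^2\le(1+O(\varepsilon))Z .$$

For a small absolute $\varepsilon$, we get $0\le\xi\le4\nu$ and $\nu>29\|d\|^2$, contradicting Lemma 2. Hence

$$\|d_{k+1}\|^2=O(\|d_k\|^2+E_k+E_{k+1}). \tag{10}$$

Insert $\delta'$ in the definition of $\Phi_{k+1}$. By (8)–(10), $E_k\le\Phi_k$ and $E_{k+1}\le\Phi_{k+1}$,

$$\Phi_{k+1}=O\big(\Phi_k+\sqrt{\Phi_k\Phi_{k+1}}\big).$$

Thus $\Phi_{k+1}\le C\Phi_k$ for an absolute constant $C\ge1$.

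By Case 1, every maximal run of bad steps starts with $\Phi=O_T(\sqrt\omega)$. By Case 3, $\Phi_k=O_T(C^k\sqrt\omega)$ at every bad step. Cases 1 and 2 now bound every $e_{k+1}$. $\square$

## B Proof of Theorem 2

Put $\alpha=t_k\beta_k$, and let $z$ minimize $\|z\|_1-\langle Xz,\theta_k\rangle$ over $\|z\|_1\le T^2$. We can take $z$ to be zero, or supported on one feature with $|\langle x_j,\theta_k\rangle|>1$. Hence $\alpha'=\alpha+\tau(z-\alpha)$ is supported on $S_{k+1}$.

By Lemma 1, a minimizer of $P_k$ lies in the same $\ell_1$ ball. Convexity of the loss therefore gives

$$\|z\|_1-\|\alpha\|_1-\langle X(z-\alpha),\theta_k\rangle\le-e_k .$$

Since $\|X(z-\alpha)\|\le2T^2$, for $\tau\in[0,1]$ we obtain

$$P_k(\alpha')-\min P_k\le(1-\tau)e_k+2\tau^2T^4 .$$

Lemma 1 also gives $e_k\le P_k(\alpha)\le4T^4$. So we may take $\tau=e_k/(4T^4)$, which makes the right side $e_k-e_k^2/(8T^4)$.

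Let $\theta'=t_ky-X\alpha'$. Expansion, and weak duality at $\theta_k^*$, give

$$P_{k+1}(\alpha')\le P_k(\alpha')+h_k\langle y,\theta'\rangle+\tfrac12h_k^2,\qquad \min P_{k+1}\ge\min P_k+h_k\langle y,\theta_k^*\rangle .$$

As in (4), $\|\theta'-\theta_k^*\|\le\sqrt{2e_k}$. By part 4 of Lemma 1,

$$e_{k+1}\le F(e_k),\qquad F(e)=e-\frac{e^2}{8T^4}+h\sqrt{2e}+\frac{h^2}2+3T^2\omega .$$

Let $\bar e$ be the claimed bound. We may assume that $\bar e\le4T^4$. Using $h\le T$, each of the last three terms of $F(\bar e)$ is at most $\bar e^2/(24T^4)$, so $F(\bar e)\le\bar e$. Since $F$ increases on $[0,4T^4]$ and $e_0\le3T^2\omega\le\bar e$, induction completes the proof. $\square$

## C Proof of Theorem 3

We work with $\Omega_k^L$ for a fixed $L\ge1$, so that Theorem 3 is the case $L=1$. Choose first a small absolute constant $\eta>0$, then $M$ large in terms of $\eta$ and $L$, and then $K$ large. Constants in $O(\cdot)$ depend on none of these. In this section $i,j,k$ all index grid points.

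### C.1 The scales

Put $\bar s=1/(MK)$, $\bar\ell=K^{-1/3}/M^2$ and $J=\lfloor K/3\rfloor$. Define

$$\sigma_0=M^2\bar s\,(1+M^{-2})^{-J},\qquad s_k=\min(\sigma_k/M^2,\bar s),\qquad \sigma_{k+1}=\sigma_k+s_k,$$

$$\ell_k=\min(\sigma_k/M,\bar\ell),\qquad m_k=\ell_k/s_k,\qquad A_k=\sqrt{\eta\ell_ks_k},\qquad \psi_k=\sum_{j<k}1/m_j .$$

The sequence $\sigma_k$ grows geometrically up to $\sigma_J=M^2\bar s$, and linearly afterwards, with $\sigma_K\le2/M$. For $k\ge K/2$ we have $s_k=\bar s$ and $\ell_k=\bar\ell$.

Both $s_k$ and $m_k$ are nondecreasing, and $M\le m_k\le K^{2/3}/M$. Hence $s_k/s_i$ and $A_k/A_i$ lie between $1$ and $\ell_k/\ell_i$, which gives

$$\Big|\frac{s_k}{s_i}-1\Big|,\ \Big|\frac{A_k}{A_i}-1\Big|,\ \Big|\frac{\ell_k}{\ell_i}-1\Big|\ \le\ \frac{|\sigma_k-\sigma_i|}{M\ell_i}. \tag{11}$$

By induction on $|k-i|$, all three ratios lie in $[\frac12,2]$ when $|k-i|\le m_i$.

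### C.2 The iterates

Let $y,w,v_0,v_1,v_2,f_0,\dots,f_K$ be an orthonormal basis of $\mathbb R^{K+6}$. Set

$$\zeta_k=A_k\big[(-1)^k(\cos\psi_k\,v_1+\sin\psi_k\,v_2)+f_k\big],$$

$$\theta_k=\Big(2+K\sum_{j<k}s_j^2\Big)y+\phi_kv_0+\eta\sigma_kw+\zeta_k,\qquad a_k=t_ky-\theta_k .$$

Here $\phi_0=1$, and $\phi_{k+1}$ is determined by

$$\langle a_k,d_k\rangle=0. \tag{12}$$

In (12), the coordinate $v_0$ contributes $-\phi_k(\phi_{k+1}-\phi_k)$. The other coordinates contribute $O(Ks_k^2+\sigma_ks_k+A_k^2)=O(s_k/M)$. By induction, $\phi_k$ is well defined and equals $1+O(M^{-2})$. Consequently,

$$\theta_k=2y+v_0+O(1/M),\qquad \|d_k-(\zeta_{k+1}-\zeta_k)\|\le2\eta s_k. \tag{13}$$

The vectors $\zeta_k$ are orthogonal to $y,v_0,w$, and (11) gives

$$\tfrac12\|\zeta_{j+1}-\zeta_j\|^2=A_j^2+A_{j+1}^2+A_jA_{j+1}\cos(1/m_j)=3\eta\ell_js_j+O(\eta s_j^2)\ge2A_{j+1}^2. \tag{14}$$

Now fix $i$, and abbreviate $s_i,\ell_i,m_i,A_i$ to $s,\ell,m,A$. For $k\ne i$, let $I=\{\min(i,k),\dots,\max(i,k)-1\}$, and put

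$$\tau=\sigma_i-\sigma_k,\qquad Q=K\sum_{j\in I}|t_i-t_j|s_j^2,\qquad G_k=\langle a_i,\theta_k-\theta_i\rangle .$$

Note that $|\tau|=\sum_Is_j$, and that $Q$ lies between $\sum_I|i-j|s_j^2$ and ten times this sum.

**Lemma 3.** *If $k\ne i+1$, then $Q\ge\tau^2/32$.*

**Proof.** For $k\ge i+2$, Chebyshev's sum inequality and Cauchy–Schwarz give

$$Q\ge\tfrac{|I|-1}2\sum_Is_j^2\ge\tau^2/4 .$$

For $k<i$, let $r$ count the $j\in I$ with $s_j\ge s_{i-1}/2$. Then $Q\ge r^2s_{i-1}^2/8$, so it suffices to show that $\tau\le2rs_{i-1}$. This is clear if $I$ has no other indices.

Otherwise, let $j=i-1-r$ be the largest other index. Consecutive ratios of the $s_j$ are at most $1+M^{-2}$, so $r\ge M^2\ln2$. Since $s_j<\bar s$, the other indices contribute at most $\sigma_{j+1}=(M^2+1)s_j\le rs_{i-1}$ to $\tau$. $\square$

**Lemma 4.** *We have $G_{i-1}>0$, and $G_k\le0$ for $k>i$. For all $k\ne i$,*

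$$G_k=-Q+3\eta\ell\tau+O(A^2+\eta\tau^2). \tag{15}$$

**Proof.** By (12), $\langle a_i,d_j\rangle=\langle a_i-a_j,d_j\rangle$. Summing over $I$, with $\langle y,d_j\rangle=Ks_j^2$, gives

$$G_k=-Q+\tfrac12\|\theta_i-\theta_k\|^2+\tfrac12\operatorname{sign}(\tau)\sum_I\|d_j\|^2 .$$

By (13), the coordinates $y,v_0,w$ contribute $O(\eta^2\tau^2)$ to the last two terms. By (11) and (14),

$$\tfrac12\|\zeta_i-\zeta_k\|^2\le\tfrac32(A^2+A_k^2)=O(A^2+\eta\tau^2),\qquad \tfrac12\sum_I\|\zeta_{j+1}-\zeta_j\|^2=3\eta\ell|\tau|+O(\eta\tau^2).$$

This proves (15).

Next, $G_{i-1}\ge4A_{i-1}^2-10s_{i-1}^2>0$, and $G_{i+1}=0$ by (12). For $k\ge i+2$, apply (14) at $j=i$ and $j=k-1$. With Lemma 3, this gives

$$G_k\le-Q+2\eta^2\tau^2+\tfrac32(A^2+A_k^2)-2(A^2+A_k^2)\le0. \qquad\square$$

### C.3 The features

Call $\langle R,\theta_k-\theta_i\rangle$ the *value* of a vector $R$ at $k$. Introduce

$$\Gamma=-3\ell w,\qquad \Psi=\frac{3\eta\ell^2}{A}(\sin\psi_i\,v_1-\cos\psi_i\,v_2),\qquad \Xi=m^{3/2}\Big(\frac yK-\frac s\eta w\Big).$$

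**Lemma 5.** *The values of $\Gamma$, $\Psi$ and $\Xi$ at $k$ are, respectively, $3\eta\ell\tau$, $\ (-1)^k3\eta\ell\tau+O(\eta\tau^2)$ and $O(\eta\tau^2)$.*

**Proof.** The claim for $\Gamma$ is immediate.

The value of $\Psi$ is $(-1)^k3\eta\ell^2(A_k/A)\sin(\psi_i-\psi_k)$. If $|\tau|\le\ell$, then (11) gives $\psi_i-\psi_k=\tau/\ell+O(\tau^2/\ell^2)$, and hence

$$(A_k/A)\sin(\psi_i-\psi_k)=\tau/\ell+O(\tau^2/\ell^2).$$

If $|\tau|>\ell$, the same estimate follows from $A_k/A\le1+|\tau|/\ell$.

The value of $\Xi$ is $m^{3/2}\sum_Is_j|s_j-s|$. We claim that the sum is at most $4\tau^2/m^2$, which suffices once $4/\sqrt M\le\eta$.

- If $m\le2M$, the claim follows from $|s_j-s|\le|\tau|/M^2$.
- If $m>2M$, then $s=\bar s$ and $\sigma_i\ge Mm\bar s>2\sigma_J$. Only indices $j<J$ contribute, and their total is at most $\bar s\sigma_J=M^2\bar s^2$. If any of them lies in $I$, then $\tau\ge Mm\bar s/2$, and the claim follows. $\square$

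Define

$$R^0=a_i-\Gamma+\Xi,\qquad R^\pm=a_i+\Gamma-\Xi\pm2\Psi,$$

so that

$$2R^0+R^++R^-=4a_i. \tag{16}$$

Of $R^+$ and $R^-$, call the one with sign $(-1)^k$ *high* at $k$, and the other *low*. By Lemmas 4 and 5, $R^0$ and the low vector have value $-Q+O(A^2+\eta\tau^2)$. The value of the high vector has the additional term $12\eta\ell\tau$.

We adjust these values near $i$. For $k\ne i$, adding $zf_k/A_k$ to a vector changes its value at $k$ by $z$, and changes no other value. Let $W=\lceil m^{4/5}\rceil\le m$. For every grid index $k$ with $0<|k-i|\le W$, make the following changes:

- Set the value of $R^0$ to $0$.
- Set the low value to $-W^2s^2$ if $k\le i-2$, and to $0$ otherwise.
- Adjust the high vector so that (16) is preserved.

In this window, $Q$, $A^2$ and $\tau^2$ are all $O(W^2s^2)$, and therefore so is each change. The total correction to each vector has norm $O(W^{5/2}s^2/A)=O(m^{3/2}s/\sqrt\eta)$. Thus the adjusted vectors satisfy

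$$R^0=a_i+\frac{m^{3/2}}Ky+O(m^{3/2}s/\eta),\qquad R^\pm=a_i-\frac{m^{3/2}}Ky+O(m^{3/2}s/\eta). \tag{17}$$

**Lemma 6.** *The adjusted vectors have the following properties.*

1. *At $k=i-1$, all three values are nonnegative, and the high value is positive.*
2. *At $k\le i-2$, the low value is at most $-m^{8/5}s^2/256$.*
3. *A value at $k$ can be positive only if the vector is high and $0<\sigma_i-\sigma_k\le\ell$.*

**Proof.** Inside the window, the claims follow from the prescribed values, (16) and Lemma 4. For part 3, note that $\tau\le Ws\le\ell$ when $k<i$.

Outside the window, $|\tau|\ge Ws/2$, so $A^2=\eta ms^2\le4\eta\tau^2$. By Lemma 3, for small $\eta$ the value of $R^0$ and the low value are at most $-\tau^2/64$. The high value is at most $-\tau^2/64+12\eta\ell\tau$, which is positive only if $0<\tau<768\eta\ell\le\ell$. $\square$

The columns of $X$ in *group $i$* are the three vectors $x=R/\langle R,\theta_i\rangle$, for $R=R^0,R^+,R^-$. Since $m^{3/2}\le KM^{-3/2}$ and $s/\eta\le1/K$, (13) and (17) give

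$$R=(t_i-2)y-v_0+O(1/M),\qquad \langle R,\theta_i\rangle=2t_i-5+O(1/M).$$

As $t_i\ge5$, we have $\|x\|\le1$. Also, $\langle x,\theta\rangle-1$ has the sign of $\langle R,\theta-\theta_i\rangle$.

By (16), $a_i$ is a positive combination of the features in group $i$, and each of them has inner product $1$ with $\theta_i$. So, by the KKT conditions, $\theta_i$ is the dual solution at $\lambda_i$ of any reduced problem that contains group $i$ and whose constraints $\theta_i$ satisfies.

### C.4 The run

**The first solve.** Let $\beta_0$ be the positive combination of group $0$ with $t_0X\beta_0=a_0$. By (13), every feature has inner product $1+O(1/M)$ with every $\theta_k$, so only upper constraints can be violated.

If $\theta_0$ violates a feature of group $i$, then Lemma 6 gives $\sigma_i-\sigma_0\le\sigma_i/M$, and so $\sigma_i\le2\sigma_0$. The violation is at most $\|\theta_0-\theta_i\|=O(\sigma_0)$. Therefore $\beta_0$ has tolerance $2^{-cK}$, with $c>0$ depending only on $M$.

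**The later solves.** Suppose that the run has reached $\theta_k$. Features in the support of $\beta_k$ have $|\langle x,\theta_k\rangle|=1$, and $\theta_k\in\Omega_k^L$, so the second set in (2) is redundant. By part 1 of Lemma 6, all of group $k+1$ is retained. To show that the next dual solution is $\theta_{k+1}$, it remains to prove that every feature violated at $\theta_{k+1}$ is discarded.

Let $x=R/\langle R,\theta_i\rangle$ be such a feature, in group $i$. By Lemma 6, $R$ is high at $k+1$, and hence low at $k$. Moreover, $k\le i-2$ and $\sigma_i-\sigma_k\le2\ell$. By (11) and (13),

$$i-k\le4m,\qquad t_i-t_k\le40m/K,\qquad \|\theta_i-\theta_k\|=O(ms).$$

Thus (17) can be written as

$$R=a_k-\kappa y+r,\qquad \kappa\ge\frac{m^{3/2}}{2K},\qquad \|r\|=O(m^{3/2}s/\eta).$$

If $\theta_k+d\in\Omega_k^L$, then $\langle a_k,d\rangle\le0$ and $\|d\|^2\le(10L/K)\langle y,d\rangle$. Hence

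$$\langle R,d\rangle\le-\frac{m^{3/2}}{20L}\|d\|^2+\|r\|\|d\|\le\frac{5L\|r\|^2}{m^{3/2}}=O(Lm^{3/2}s^2/\eta^2).$$

Since $m\ge M$, this is less than $m^{8/5}s^2/256$ for large $M$. Part 2 of Lemma 6 now gives $\langle x,\cdot\rangle<1$ on $\Omega_k^L$. We also have $\langle x,\cdot\rangle>0$ there, because $\|d\|\le10L/K$. So $x$ is discarded.

By induction, the run produces $\theta_1,\dots,\theta_K$, whichever exact primal solutions the solver returns. For $k<K$, the point $\theta_k$ violates a feature of group $k+1$. This proves part 1 of the theorem.

**The size of the error.** Along this run, $t_k\|\beta_k\|_1=\langle a_k,\theta_k\rangle$. With $\delta_k=\theta_k-\theta_k^*$, it follows that

$$e_k=\tfrac12\|t_ky-\theta_k^*\|^2-\tfrac12\|a_k\|^2=\langle a_k,\delta_k\rangle+\tfrac12\|\delta_k\|^2 .$$

Since $\theta_k^*$ is dual feasible, it is no closer to $t_{k+1}y$ than $\theta_{k+1}^*$ is. Using (12), we get

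$$e_{k+1}\le\tfrac12\|b_k+\delta_k\|^2-\tfrac12\|b_k-d_k\|^2=e_k+h_k\langle y,\delta_k\rangle+h_k\langle y,d_k\rangle-\tfrac12\|d_k\|^2 .$$

Here $h_k\langle y,d_k\rangle\le10s_k^2\le A_k^2$, while $\frac12\|d_k\|^2\ge2A_k^2$ by (14). Sum over $k$, using $e_K\ge0$ and $e_0=O(2^{-cK})$. For large $K$,

$$\frac{10}K\sum_{k<K}\|\delta_k\|\ \ge\ \sum_{k<K}A_k^2-e_0\ \ge\ \lfloor K/2\rfloor\,\eta\bar\ell\bar s-e_0\ \ge\ \frac{\eta}{3M^3}K^{-1/3}.$$

Finally, $\|X\beta_k-X\beta_k^*\|\ge\|\delta_k\|/10$. Decreasing $c$ if necessary proves part 2. $\square$

## D Proof of Theorem 4

By Lemma 1, $e_0\le3T^2\omega$. Suppose that $e_k\le3T^2\omega$.

Since $\lambda_k<\|X^Ty\|_\infty$, the vector $a=t_ky-\theta_k^*$ is nonzero. The KKT conditions and $\|x_j\|\le1$ give $\langle a,\theta_k^*\rangle=t_k\|\beta_k^*\|_1\ge\|a\|$, and so $\langle y,a\rangle\ge\|a\|/T$. The component $y^\perp$ of $y$ orthogonal to $a$ therefore satisfies

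$$\|y^\perp\|\le\|y\|-\frac1{2T^2}.$$

For $d=\theta_{k+1}^*-\theta_k^*$, the variational inequalities of [1] state that $\langle a,d\rangle\le0$ and $\|d\|^2\le\langle a+h_ky,d\rangle$. Hence $\|d\|^2\le h_k\langle y^\perp,d\rangle$. With (4),

$$\|\theta_{k+1}^*-\theta_k\|\le h_k\|y\|-\frac{h_k}{2T^2}+T\sqrt{6\omega}\le h_k\|y\| .$$

Every discarded feature thus has $|\langle x_j,\theta_{k+1}^*\rangle|<1$, and is zero in every solution. The reduced and full problems have the same minimum, so Lemma 1 gives $e_{k+1}\le3T^2\omega$. $\square$

## E Proof of Theorem 5

If $\theta_k+d\in\Omega_k^L$, then

$$Lh_k\langle y,d\rangle\ge\|d\|^2-\langle a_k,d\rangle\ge0 .$$

So $\langle y,d\rangle\ge0$, and the same point satisfies the defining inequalities for every larger $L$. The second assertion was proved in Supplement C. $\square$
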